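\documentclass[reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MC}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\soft}{\mathsf{S}}
\newcommand{\qh}{q^{\mathrm{haz}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Spending privacy at the hazard rate]{Spending privacy at the hazard rate:\\ a sharp allocation law for nonlinear private training}
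\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A privacy budget can be divided among the iterations of differentially private gradient descent in many ways. We give an explicit, data-independent allocation for nonlinear training and prove that it is optimal in the sense of backward error. Each iteration is charged in proportion to its worst-case influence on the final model, divided by the influence that remains. Let $\Lambda$ be the sum of these hazard rates. Under $\rho$-zero-Concentrated Differential Privacy (zCDP) in dimension $d$, the private output is then, with high probability, exactly the model that noiseless training returns after about $\sqrt{d\Lambda/\rho}$ records are added to the dataset. For $T$ equal steps on a smooth convex loss, $\Lambda\approx\log T$, whereas uniform allocation needs order $\sqrt{dT/\rho}$ records. Negative curvature adds at most its time integral to $\Lambda$. For many small steps and large dimension, no $\rho$-zCDP mechanism of any kind improves the leading constant. Moreover, every noise schedule that attains this constant, even with feedback and knowledge of the data, agrees with ours outside a vanishing fraction of the budget. As an application, we find the optimal error exponent and the asymptotic shape of the global minimizers in the tracking problem of Biccari and Song for a Huber loss, where uniform and linearized allocations lose a power of $T$.
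\end{abstract}

\maketitle

\section{Introduction}

Differential Privacy (DP) limits what the output of a computation can reveal about one record \cite{DMNS}. The standard way to train a model under this constraint is to clip the per-example gradients and perturb their sum with Gaussian noise at each iteration \cite{Abadi}. Under zero-Concentrated Differential Privacy (zCDP) \cite{BunSteinke}, the cost of such a run is a sum $q_0+\dots+q_{T-1}$ of per-step charges. All positive charges with the same sum $\rho$ give the same certificate.

Biccari and Song \cite{BiccariSong} asked how to choose the charges so that private training ends close to noiseless training. They solved the linear--quadratic case by a square-root law. For nonlinear dynamics, they compute a stationary schedule on a public design model, and their experiments leave its advantage over the linearized law unresolved. This raises the following question:
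\begin{quote}
\emph{is there a provably optimal allocation for nonlinear training that needs no model of the private data, and can any other private mechanism improve on it?}
\end{quote}

We answer both parts for a criterion that controls all terminal losses at once. Consider, for example, a smooth convex loss and a constant step size, with $T\to\infty$, $\log\log T=o(d)$ and $\rho$ fixed. Then
\begin{itemize}
\item with $q_t\propto 1/(T-t)$, the private output equals, with high probability, the output of noiseless training on the same dataset with $(1+o(1))\sqrt{d\log T/\rho}$ records added;
\item no $\rho$-zCDP mechanism achieves this with a smaller leading constant;
\item every schedule that achieves it differs from $q_t\propto1/(T-t)$ by $o(\rho)$ in total.
\end{itemize}

\subsection{Problem formulation and scope}

We study the dynamics of \cite{BiccariSong},
\begin{equation}\label{eq:dyn}
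\theta_{t+1}=\theta_t-\eta_tg_t^D(\theta_t)-\frac{\eta_t\Delta_t}{\sqrt{2q_t}}\,\xi_t,\qquad t=0,\dots,T-1.
\end{equation}
Here $g_t^D$ is the clipped gradient query on the dataset $D$, $\Delta_t$ bounds its sensitivity, $\eta_t>0$ is the step size, and the $\xi_t\sim\MC N(0,I_d)$ are independent. The same recursion without noise ends at $\bar\theta_T(D)$.

The tracking error $\norm{\theta_T-\bar\theta_T(D)}$ depends on the unknown dynamics, and for nonconvex losses it can grow exponentially with the horizon. We use instead the \emph{backward error}, in the sense of numerical analysis \cite{Wilkinson}: the number $k$ of records that must be added to $D$ for noiseless training to return $\theta_T$. If this number is at most $k$, then privacy harms the model no more than $k$ poisoned records could. This holds on the dataset at hand, and simultaneously for tracking error, test loss and classification accuracy. Our optimality statements concern the smallest $k$ that can be guaranteed over a class of datasets.

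\subsection{Related work and positioning}

Three lines of work are relevant. Table~\ref{tab:related} compares the closest results.

\subsubsection{Temporal privacy allocation}
Adaptive and prescribed schedules appear in \cite{LeeKifer,Du}. Hong, Wang and Zhou \cite{Hong} obtain a square-root law by minimizing an upper bound on the terminal loss. The control formulation and the comparison with the noiseless terminal state are due to Biccari and Song \cite{BiccariSong}. Square-root laws make the charge of a step proportional to its influence on the final state. Our law divides this influence by that of the steps still to come. Remaining step-size sums also govern last-iterate bounds for convex stochastic gradient descent; see Condat and Richt\'arik \cite{Condat}. Those bounds concern the expected objective value.

\subsubsection{Robustness and inverse sensitivity}
Backward error is a version of the inverse sensitivity of Asi and Duchi \cite{AsiDuchi}. Sampling with this score turns any robust estimator into a private one, as shown by Asi, Ullman and Zakynthinou \cite{AUZ} and by Hopkins, Kamath, Majid and Narayanan \cite{HKMN}. The transformation is not efficient in general, although \cite{HKMN} implements it for certain sum-of-squares estimators. We show that when the estimator is a run of gradient descent, adding scheduled noise to that run is already an optimal transformation under zCDP.

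The closest algorithmic result is that of Haghifam, Steinke and Ullman \cite{HSU}. They localize a geometric median by private gradient descent, using geometrically decreasing steps and equal budgets per stage. Their allocation is consistent with our law, and their analysis uses a growth property of that particular objective. Objective perturbation \cite{CMS} has a backward interpretation by construction, but its privacy depends on structural assumptions on the losses; see \cite{WatkinsArora} for finite runs of gradient descent.

\subsubsection{Couplings and feedback communication}
Steering one trajectory onto another by a fixed deadline is the idea behind coupling proofs of Harnack inequalities \cite{ATW} and privacy amplification by iteration \cite{FMTT,AltschulerTalwar}. In those arguments both trajectories are noisy. Here a noiseless trajectory pursues a noisy one with a uniformly bounded control. Our converse for general mechanisms is a packing argument of the kind used in \cite{BunSteinke}. The exact match of the constants parallels the feedback code of Schalkwijk and Kailath \cite{SK}, which attains channel capacity by stochastic approximation. The contribution of expanding dynamics parallels signal-to-noise limits for stabilization \cite{BMF}.

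\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Approach & Setting & Guarantee & Computation\\
\midrule
\cite{Hong} & Polyak--\L ojasiewicz losses & Minimizes a loss bound & Explicit schedule\\
\cite{BiccariSong} & Nonlinear design model & Stationary schedule & Adjoint optimization\\
\cite{AUZ,HKMN} & Any bounded estimator & $\widetilde O(d/\varepsilon)$ changed records, $\varepsilon$-DP & Inefficient in general\\
\cite{HSU} & Geometric median & $\widetilde O(\sqrt{d/\rho})$ samples & Polynomial time\\
Present work & Any Lipschitz steps & $(1+o(1))\sqrt{d\Lambda/\rho}$ added records & Explicit schedule\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Comparison with the closest results. The notation $\widetilde O$ hides logarithms of the ratio between range and precision.}\label{tab:related}
\end{table}

\subsection{Main contributions}

\begin{itemize}
\item[1.] \emph{An explicit allocation law for nonlinear training.} Theorem~\ref{thm:upper} bounds the backward error of the hazard-rate schedule for every dimension, horizon and budget. It requires neither convexity nor small noise. Proposition~\ref{prop:universal} gives a version that depends only on the learning rates.

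\item[2.] \emph{A matching converse for all private mechanisms.} Theorem~\ref{thm:converse} and Corollary~\ref{cor:sharp} show that the optimal number $k$ of records satisfies $\rho k^2=(1+o(1))\,d\Lambda$. The comparison includes correlated noise, non-Gaussian noise, hidden iterates and unlimited computation.

\item[3.] \emph{Uniqueness of the allocation, with an application to tracking.} Theorem~\ref{thm:rigid} shows that every asymptotically optimal schedule is close to the hazard-rate schedule. Theorem~\ref{thm:huber} deduces the shape of the global minimizers for a nonlinear instance of the tracking problem in \cite{BiccariSong}.
\end{itemize}

\subsection{Notation}

Time indices run over $0,\dots,T-1$ unless stated otherwise, and logarithms are natural. We write $\norm{\cdot}$ for the Euclidean norm, $\BB$ for the closed unit ball of $\RR^d$, and $\Pi$ for the projection onto $\BB$. The map $\Pi$ is the gradient of the radial Huber function. For $a>0$, soft thresholding is the nonexpansive map
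\[
\soft_a(x)\coloneqq x-a\,\Pi(x/a),\qquad \norm{\soft_a(x)}=(\norm{x}-a)_+ .
\]
The $\sigma$-field $\MC F_t$ is generated by $\xi_0,\dots,\xi_{t-1}$ and any independent auxiliary randomness.

\subsection{Organization}

Section~\ref{sec:model} specifies the mechanism and the backward error. Section~\ref{sec:upper} presents the allocation law, Section~\ref{sec:lower} its optimality, and Section~\ref{sec:conclusion} the limits of the results. The appendices contain the preliminaries and the proofs.

\section{Privacy accounting and backward error}\label{sec:model}

\subsection{The calibrated mechanism}

A \emph{record} is a sequence $z=(z_t)_t$ of continuous maps $z_t:\RR^d\to\BB$. The map $z_t$ represents the clipped gradient of the record's loss at iteration $t$, divided by the clipping level $C_{\rm clip}$. It is zero if the record is not in batch $t$. A dataset $D$ is a finite multiset of records, and
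\[
g_t^D\coloneqq g_t^\emptyset+\Delta_t\sum_{z\in D}z_t,\qquad G_t^D(\theta)\coloneqq\theta-\eta_tg_t^D(\theta).
\]
Here $\Delta_t>0$ is $C_{\rm clip}$ divided by the nominal batch size, and $g_t^\emptyset$ is a continuous field such as weight decay. These quantities and the initialization $\theta_0$ are public.

Two datasets are neighbors if one is obtained from the other by adding a record. The query $g_t^D$ then has sensitivity at most $\Delta_t$. Hence \eqref{eq:dyn} is $\rho$-zCDP for every data-independent schedule with $q_t>0$ and $\sum_tq_t\le\rho$ (Appendix~\ref{app:DP}). Replace-one adjacency, which is used in \cite{BiccariSong}, doubles the noise amplitude and therefore doubles the number of records in our upper bounds.

\subsection{Added records as controls}

Consider the noiseless controlled system
\begin{equation}\label{eq:control}
y_0=\theta_0,\qquad y_{t+1}=G_t^D(y_t)-\eta_t\Delta_tv_t .
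\end{equation}
For real $k\ge0$, let $\MC R_k(D)$ be the set of terminal states $y_T$ reachable with $\max_t\norm{v_t}\le k$.

\begin{lemma}\label{lem:records}
For every integer $k\ge1$, $\MC R_k(D)=\{\bar\theta_T(D\cup D'):|D'|\le k\}$.
\end{lemma}

\begin{proof}
Adding $D'$ produces the controls $v_t=\sum_{z\in D'}z_t(y_t)$, whose norms are at most $k$. Conversely, any such controls are produced by $k$ copies of the record $z_t\equiv v_t/k$, whose losses are linear.
\end{proof}

\begin{definition}
The backward error of $\theta\in\RR^d$ at resolution $r\ge0$ is
\[
k_r(D,\theta)\coloneqq\min\{k\ge0:\dist(\theta,\MC R_k(D))\le kr\}.
\]
\end{definition}

The set of such $k$ is nonempty, since the last control can reach any point, and it is a closed half-line by compactness. The case $r=0$ asks for exact equality with a noiseless output. A positive $r$ allows an additional displacement of $r$ per record. Define the local modulus of continuity $\omega_D(k)\coloneqq\max_{y\in\MC R_k(D)}\norm{y-\bar\theta_T(D)}$. Then
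\begin{equation}\label{eq:forward}
k_r(D,\theta)\le k\quad\Longrightarrow\quad\norm{\theta-\bar\theta_T(D)}\le\omega_D(k)+kr .
\end{equation}

\section{The hazard-rate schedule and its guarantee}\label{sec:upper}

This section defines the allocation and states its guarantee. The proofs are in Appendix~\ref{app:upper}.

Fix a resolution $r\ge0$ and public numbers $\chi_t>0$, which will bound the expansion of each step. Set
\begin{equation}\label{eq:weights}
P_t\coloneqq\prod_{j=t}^{T-1}\chi_j,\qquad w_t\coloneqq\eta_t\Delta_tP_{t+1},\qquad W_t\coloneqq r+\sum_{s=t}^{T-1}w_s,
\end{equation}
with $P_T=1$ and $W_T=r$. The weight $w_t$ bounds the effect on the final model of one record at step $t$, and $W_t$ is the influence that remains at time $t$. The \emph{hazard rates}, their sum, and the \emph{hazard-rate schedule} are
\begin{equation}\label{eq:hazard}
h_t\coloneqq\frac{w_t}{W_t}\in(0,1],\qquad\Lambda\coloneqq\sum_th_t,\qquad \qh_t\coloneqq\rho\,\frac{h_t}{\Lambda}.
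\end{equation}
Since $h_t\le\log(W_t/W_{t+1})$ for $t\le T-2$, we have $\Lambda\le1+\log(W_0/W_{T-1})$. Thus $\Lambda$ is only logarithmic in the worst-case amplification of perturbations. As $r\to\infty$, the schedule tends to $q_t\propto w_t$, which is the square-root law of \cite{BiccariSong} for the linear steps $\theta\mapsto\chi_t\theta$.

\subsection{Analytical assumptions}

The upper bounds use a single assumption.

\medskip\noindent
\textbf{(A1) Lipschitz steps.} \emph{For every $t$, the map $G_t^D$ is $\chi_t$-Lipschitz.}
\medskip

We write $\MC D_\chi$ for the class of datasets satisfying (A1). The assumption is needed only for utility; privacy holds on every dataset. If $g_t^D$ is the gradient of a function with Hessian between $-\kappa I_d$ and $\eta_t^{-1}I_d$, then one can take $\chi_t=1+\kappa\eta_t$. Table~\ref{tab:examples} lists some cases.

\begin{table}[ht]
\centering\small
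\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Loss & Steps & $\chi_t$ & $h_t$ & $\Lambda$\\
\midrule
Convex & Constant & $1$ & $1/(T-t)$ & $\log T+O(1)$\\
Convex & $\eta_t\propto T-t$ & $1$ & $2/(T-t+1)$ & $2\log T+O(1)$\\
$\mu$-strongly convex & Constant & $\chi=1-\eta\mu$ & $\eta\mu\,\chi^{T-t-1}/(1-\chi^{T-t})$ & $\le1+\log(1/(\eta\mu))$\\
Hessian $\succeq-\kappa I_d$ & Any & $1+\kappa\eta_t$ & $\le\kappa\eta_t+\eta_t/S_t$ & $\le\kappa S_0+1+\log(S_0/\eta_{T-1})$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Hazard rates for $r=0$ and constant $\Delta_t$, with $S_t=\sum_{s\ge t}\eta_s$ and $\kappa\ge0$. The last row is part of Proposition~\ref{prop:universal}.}\label{tab:examples}
\end{table}

The lower bounds use a specific public field, and their sharp forms use an asymptotic regime.

\medskip\noindent
\textbf{(A2) Quadratic public term.} \emph{$\theta_0=0$ and $g_t^\emptyset(\theta)=(1-\chi_t)\theta/\eta_t$.}

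\medskip\noindent
\textbf{(A3) Many small steps.} \emph{Along a sequence of problems, $\Lambda\to\infty$ and $\max_tw_t/(W_t+\Lambda w_{T-1})\to0$.}
\medskip

The public field in (A2) vanishes in the convex case $\chi_t=1$, and it is weight decay when $\chi_t<1$. Provided that $\Lambda\to\infty$, condition (A3) holds whenever $\max_th_t\to0$, and it holds in the second row of Table~\ref{tab:examples}. It also holds for constant $\eta_t\Delta_t$ when $\chi_t\le1+\delta$ with $\delta\downarrow0$, because then $w_t\le w_{T-1}+\delta W_{t+1}$.

\subsection{Backward error of private training}

The following theorem is the main result.

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)}, and let $q_t\ge\gamma h_t$ for all $t$ and some $\gamma>0$. For every $\zeta>0$, the output of \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:tail}
\Pr\left(k_r(D,\theta_T)>\frac{\sqrt d+\zeta}{\sqrt\gamma}\right)\le(1+2\Lambda)\,e^{-\zeta^2/2}.
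\end{equation}
In particular, for $\beta\in(0,1)$, the $\rho$-zCDP schedule $\qh$ satisfies, with probability at least $1-\beta$,
\begin{equation}\label{eq:kbeta}
k_r(D,\theta_T)\le \bar k\coloneqq\sqrt{\frac{\Lambda}{\rho}}\left(\sqrt d+\sqrt{2\log\frac{1+2\Lambda}{\beta}}\right).
\end{equation}
\end{theorem}

To see why the hazard rate appears, let the system \eqref{eq:control} pursue the noisy trajectory. Copying each noise vector immediately would require controls of size $\sqrt{d/(2q_t)}$, and some $q_t$ is at most $\rho/T$. However, a gap created at time $t$ can be closed with all the remaining influence $W_t$. With a suitable linear feedback, the controls behave like an Ornstein--Uhlenbeck process with time steps $h_t$. Charges proportional to $h_t$ give this process a constant variance bound, and it runs for a total time $\Lambda$.

The added records do not need time-dependent losses.

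\begin{corollary}\label{cor:utility}
Assume \textup{(A1)}, use $\qh$ with $r=0$, and let $K=\lceil\bar k\rceil$. With probability at least $1-\beta$, there is a smooth function $f$ with $\norm{\nabla f}\le1$ such that $\theta_T$ is the output of noiseless training on $D$ together with $K$ copies of the record $z_t\equiv\nabla f$. On this event, every terminal loss $L$ satisfies
\[
L(\theta_T)\le\sup_{|D'|\le K}L\big(\bar\theta_T(D\cup D')\big).
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} requires only lower bounds on the charges. One can therefore replace the constant charge floor in \cite{BiccariSong} by $\qh_t/2$ and optimize the other half of the budget on a design model. The backward error is then at most $\sqrt2\,\bar k$ with probability at least $1-\beta$, however inaccurate that model is.
\end{remark}

\subsection{Allocation without a curvature bound}

A bound on the negative curvature is seldom known in advance. One schedule handles all such bounds at the price of a factor two.

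\begin{proposition}\label{prop:universal}
Let $r=0$, let $\Delta_t$ be constant, and set $S_t=\sum_{s\ge t}\eta_s$ and $\Lambda^0=\sum_t\eta_t/S_t$. Define
\begin{equation}\label{eq:universal}
q_t=\frac\rho2\left(\frac{\eta_t}{S_0}+\frac{\eta_t}{\Lambda^0S_t}\right).
\end{equation}
For every $\kappa\ge0$, the hazard rates of $\chi_t=1+\kappa\eta_t$ satisfy $h_t\le\kappa\eta_t+\eta_t/S_t$. If $\kappa\max_t\eta_t\le1$, then $q_t\ge\qh_t/4$. In that case, for every $D\in\MC D_\chi$, the schedule \eqref{eq:universal} has backward error at most $2\bar k$ with probability at least $1-\beta$.
\end{proposition}

\section{Optimality and uniqueness of the allocation}\label{sec:lower}

We now compare the hazard-rate schedule first with arbitrary mechanisms and then with other schedules. The proofs are in Appendix~\ref{app:lower}.

\subsection{A converse for all private mechanisms}

Our lower bound applies even to the weaker forward guarantee in \eqref{eq:forward}, and even if that guarantee is relaxed by a factor $A$.

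\begin{theorem}\label{thm:converse}
Assume \textup{(A2)}, $r>0$, and $\max_th_t\le\varepsilon<1$. Let $k>0$, $A\ge1$ and $p\in(0,1]$. Suppose that a $\rho$-zCDP mechanism $\MC M$ satisfies
\[
\Pr\Big(\norm{\MC M(D)-\bar\theta_T(D)}\le A\big(\omega_D(k)+kr\big)\Big)\ge p\qquad\text{for every }D\in\MC D_\chi .
\]
Then
\[
\left\lceil\frac{k}{1-\varepsilon}\right\rceil\sqrt\rho\ \ge\ \sqrt{d\left(\Lambda-\log\frac{3A}{\varepsilon}\right)_+}-\sqrt{\log\frac1p}.
\]
\end{theorem}

The hard datasets consist of slightly more than $k$ identical records that pull the iterate toward a hidden point. No $k$ added records can prevent its arrival there. An accurate mechanism must therefore reveal about $d\Lambda$ nats about that point, while group privacy permits about $\rho k^2$. When $\chi_t=1$ and $\eta_t,\Delta_t$ are constant, these datasets define a time-independent, convex, $\eta^{-1}$-smooth training loss.

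\begin{corollary}\label{cor:sharp}
Assume \textup{(A2)}, \textup{(A3)}, $\log\Lambda=o(d)$ and $\rho=o(d\Lambda)$, and fix $\beta\in(0,1)$. Let $k^\star$ be the infimum of all $k>0$ for which some $\rho$-zCDP mechanism satisfies $\Pr(k_r(D,\MC M(D))\le k)\ge1-\beta$ for every $D\in\MC D_\chi$. Then
\[
k^\star=(1+o(1))\sqrt{\frac{d\Lambda}{\rho}},
\]
and \eqref{eq:dyn} with the schedule $\qh$ attains this value. The case $r=0$ is included.
\end{corollary}

\subsection{Uniqueness among feedback schedules}

A \emph{feedback schedule} is a sequence of positive, $\MC F_t$-measurable charges $q_t$ with $\sum_tq_t\le\rho$ almost surely. We let it depend on the dataset at no privacy cost. It therefore includes every schedule optimized on a perfect design model, a case that Theorem~\ref{thm:converse} does not cover.

\begin{theorem}\label{thm:rigid}
Assume \textup{(A2)} and let $k>0$. There is a dataset $D\in\MC D_\chi$ such that the following statements hold for every feedback schedule, where $E\coloneqq\{k_r(D,\theta_T)\le k\}$.
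\begin{enumerate}[(i)]
\item If $d\ge4$, $\Lambda\ge1$ and $\Pr(E)\ge3/4$, then $\rho k^2\ge d\Lambda/160$.
\item If \textup{(A3)} holds, $d\to\infty$ and $\liminf\Pr(E)>0$, then $\rho k^2\ge(1-o(1))\,d\Lambda$.
\item If \textup{(A3)} holds, $d\to\infty$ and $\rho k^2\le(1+o(1))\,d\Lambda$, then for every fixed $\delta>0$,
\[
\Pr\Big(E\ \text{ and }\ \sum_t|q_t-\qh_t|>\delta\rho\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

By part (iii), moving any fixed fraction of the budget away from $\qh$ loses the optimal constant.

Uniform allocation loses much more. Take $\chi_t=1$, $w_t=w$ and $r=0$. For the dataset in Theorem~\ref{thm:rigid}, the event $E$ is then $\{\norm{\theta_T}\le kw\}$. An isotropic Gaussian gives the most mass to a ball when it is centered there. Conditioning on $\MC F_{T-1}$ therefore gives $\Pr(E)\le\Pr(\norm{\xi_{T-1}}\le k\sqrt{2\rho/T})$, so $k$ must have order at least $\sqrt{dT/\rho}$.

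\subsection{Huber model: which schedules minimize the tracking error?}

We finally return to the objective of \cite{BiccariSong}. Let $\eta_t\Delta_t=w$, $g_t^\emptyset=0$ and $\theta_0=0$, and let $D$ consist of $K$ copies of the Huber gradient $\Pi(\theta/(Kw))$. The noiseless trajectory stays at the origin, and the tracking problem is to minimize
\begin{equation}\label{eq:huber}
J(q)=\E\norm{\theta_T}^2,\qquad\text{where}\qquad\theta_{t+1}=\soft_{Kw}(\theta_t)-\frac{w}{\sqrt{2q_t}}\,\xi_t,
\end{equation}
over deterministic schedules with $\sum_tq_t\le\rho$.

\begin{theorem}\label{thm:huber}
Fix $\alpha\in(0,1)$. Let $T\to\infty$ with $d/\log T\to\infty$ and $\rho K^2=\alpha d\log T$.
\begin{enumerate}[(i)]
\item The optimal value is $\inf_qJ(q)=(Kw)^2\,T^{2-2\alpha+o(1)}$.
\item Let $q^\circ_t\propto1/(T-t+T^{1-\alpha})$ have sum $\rho$. If $J(q)\le(Kw)^2\,T^{2-2\alpha+o(1)}$, then $\sum_t|q_t-q_t^\circ|=o(\rho)$. This applies in particular to global minimizers.
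\item If $q_t\le\rho/T$ for all $t\le T-2$, then $J(q)\ge(1-o(1))\big(KwT/(8\alpha\log T)\big)^2$.
\end{enumerate}
\end{theorem}

The optimal value can be written as $(KwT)^2\exp(-(2+o(1))\rho K^2/d)$. In this regime it decreases exponentially with the budget, in contrast with the $1/\rho$ dependence of the linear--quadratic model.

The baselines called Uniform, LR and Decay in \cite{BiccariSong} coincide on this instance. Their Linearized baseline assigns only the floor $q_{\min}<\rho/T$ to each $t\le T-2$, because $\soft_{Kw}$ has zero Jacobian at the origin. By part (iii), all four exceed the optimal error by a factor of at least $T^{2\alpha-o(1)}$. Thus optimizing through the nonlinear dynamics can give a polynomial gain even for a fixed smooth convex loss.

\section{Conclusion}\label{sec:conclusion}

When the quality of private training is measured by backward error, privacy should be spent at the hazard rate of the influence weights. This schedule needs no design model, and its guarantee covers all terminal losses. For many small steps in high dimension, it is optimal among all zCDP mechanisms and essentially unique among noise schedules.

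The results have the following limits. Optimality is a worst-case statement over $\MC D_\chi$, so a tuned schedule may have a smaller tracking error on a particular dataset. The class constrains the aggregated step, and the hard records have large individual curvature and take part in every iteration. For $\chi_t>1$, the lower bounds use a concave quadratic public term. Approximate DP, amplification by subsampling and methods with momentum are not treated.

\appendix

\section{Differential privacy and Gaussian preliminaries}\label{app:DP}

A mechanism $\MC M$ is $\rho$-zCDP if, for all neighbors $D,D'$ and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between the laws of $\MC M(D)$ and $\MC M(D')$ is at most $\alpha\rho$. We use three facts from \cite{BunSteinke}. Adding $\MC N(0,\frac{\Delta^2}{2q}I_d)$ to a query of sensitivity $\Delta$ is $q$-zCDP. Charges add under adaptive composition. For datasets joined by a chain of $K$ neighboring pairs, the divergence is at most $\alpha K^2\rho$.

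\begin{lemma}\label{lem:group}
If $\MC M$ is $\rho$-zCDP, $|D|=K$ and $\Pr(\MC M(D)\in B)\ge p>0$, then
\[
\Pr(\MC M(\emptyset)\in B)\ge\exp\Big(-\big(K\sqrt\rho+\sqrt{\log(1/p)}\big)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $p_0=\Pr(\MC M(\emptyset)\in B)$. H\"older's inequality gives $p\le(e^{\alpha K^2\rho}p_0)^{(\alpha-1)/\alpha}$. Hence $\log(1/p_0)\le\alpha K^2\rho+\frac{\alpha}{\alpha-1}\log(1/p)$. Take the infimum over $\alpha>1$.
\end{proof}

For $\xi\sim\MC N(0,I_d)$, $m\in\RR^d$, $s\ge0$ and real $\lambda$ with $\lambda s<1$, completing the square gives
\begin{equation}\label{eq:gauss}
\E\exp\Big(\frac\lambda2\norm{m+\sqrt s\,\xi}^2\Big)=(1-\lambda s)^{-d/2}\exp\left(\frac{\lambda\norm m^2}{2(1-\lambda s)}\right).
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale with initial value $N$ ever reaches the level $a>0$ with probability at most $N/a$.

\section{Proofs of the results in Section \ref{sec:upper}}\label{app:upper}

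\subsection{Proofs: Backward error of private training}

We need a maximal inequality that depends on the sum of the step lengths and not on their number.

\begin{lemma}\label{lem:max}
Let $\varepsilon_t\in[0,1]$ be deterministic, let $u_{-1}=0$, and let $u_t$ be $\MC F_{t+1}$-measurable. Suppose that, given $\MC F_t$, the vector $u_t$ has law $\MC N(\mu_t,s_tI_d)$ with $\norm{\mu_t}^2\le(1-\varepsilon_t)\norm{u_{t-1}}^2$ and $s_t\le\varepsilon_t$. Then, for every $\zeta>0$,
\[
\Pr\Big(\max_t\norm{u_t}\ge\sqrt d+\zeta\Big)\le\Big(1+\sum_t\varepsilon_t\Big)e^{-\zeta^2/2}.
\]
\end{lemma}

\begin{proof}
Set $\lambda=\zeta/(\sqrt d+\zeta)\in(0,1)$ and
\[
\varphi(u)=\exp\left(\frac\lambda2\Big(\norm u^2-\frac{d}{1-\lambda}\Big)\right),\qquad a_t=\frac{(1-\lambda)\varepsilon_t}{1-\lambda\varepsilon_t}\in[0,\varepsilon_t].
\]
We have
\[
\frac{1-\varepsilon_t}{1-\lambda\varepsilon_t}=1-a_t,\qquad-\log(1-\lambda\varepsilon_t)\le\frac{\lambda\varepsilon_t}{1-\lambda\varepsilon_t}=\frac{\lambda a_t}{1-\lambda}.
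\]
The right-hand side of \eqref{eq:gauss} increases with $s$ and $\norm m$ when $\lambda>0$. Therefore
\[
\E[\varphi(u_t)\mid\MC F_t]\le\varphi(u_{t-1})^{1-a_t}\le(1-a_t)\varphi(u_{t-1})+a_t\le\varphi(u_{t-1})+\varepsilon_t,
\]
where the middle step is the weighted arithmetic--geometric mean inequality. Thus $\varphi(u_t)+\sum_{s>t}\varepsilon_s$, for $t\ge-1$, is a nonnegative supermartingale with initial value at most $1+\sum_t\varepsilon_t$.

Since $d/(1-\lambda)=\sqrt d(\sqrt d+\zeta)$, the inequality $\norm u\ge\sqrt d+\zeta$ implies $\varphi(u)\ge e^{\zeta^2/2}$. Ville's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\sigma_t=w_t/\sqrt{2q_t}$. Define a solution of \eqref{eq:control} recursively by
\begin{equation}\label{eq:feedback}
m_t\coloneqq P_{t+1}\big(G_t^D(\theta_t)-G_t^D(y_t)\big),\qquad v_t\coloneqq-\frac{2(m_t-\sigma_t\xi_t)}{W_t+w_t}.
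\end{equation}
The vectors $y_t$ and $m_t$ are $\MC F_t$-measurable. The weighted gap $e_t\coloneqq P_t(\theta_t-y_t)$ satisfies $e_0=0$ and
\begin{equation}\label{eq:gap}
e_{t+1}=m_t-\sigma_t\xi_t+w_tv_t=\Big(w_t-\frac{W_t+w_t}{2}\Big)v_t=-\frac{W_{t+1}}{2}\,v_t .
\end{equation}
In particular, $\norm{\theta_T-y_T}=r\norm{v_{T-1}}/2$, and so
\begin{equation}\label{eq:kv}
k_r(D,\theta_T)\le\max_t\norm{v_t}.
\end{equation}

Set $v_{-1}=0$. By (A1) and \eqref{eq:gap}, $\norm{m_t}\le\norm{e_t}=W_t\norm{v_{t-1}}/2$. Given $\MC F_t$, the vector $u_t\coloneqq\sqrt\gamma\,v_t$ is therefore an isotropic Gaussian whose mean has norm at most $\norm{u_{t-1}}/(1+h_t)$. Its variance per coordinate is
\[
\frac{4\gamma\sigma_t^2}{(W_t+w_t)^2}=\frac{2\gamma h_t^2}{q_t(1+h_t)^2}\le\frac{2h_t}{(1+h_t)^2}\le1-\frac1{(1+h_t)^2}\eqqcolon\varepsilon_t .
\]
Lemma~\ref{lem:max} applies, and $\varepsilon_t\le2h_t$. Together with \eqref{eq:kv}, this proves \eqref{eq:tail}. Taking $\gamma=\rho/\Lambda$ gives \eqref{eq:kbeta}.
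\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:utility}]
In the preceding construction $y_T=\theta_T$, and $\max_t\norm{v_t}\le K$ with probability at least $1-\beta$. Given $\MC F_t$, the point $y_{t+1}$ has a density. Hence $y_0,\dots,y_{T-1}$ are almost surely distinct.

Choose $\delta>0$ smaller than half of every pairwise distance. Let $\psi:[0,\infty)\to\RR$ be smooth, with $\psi(s)=s$ near zero, $|\psi'|\le1$, and $\psi=0$ on $[\delta,\infty)$. The map $\Psi(x)=\psi(\norm x)x/\norm x$, with $\Psi(0)=0$, is smooth and equals the identity near the origin. Its Jacobian is symmetric, with eigenvalues $\psi'(\norm x)$ and $\psi(\norm x)/\norm x$ in $[-1,1]$. The terms of
\[
f(\theta)=\frac1K\sum_t\langle v_t,\Psi(\theta-y_t)\rangle
\]
have disjoint supports. Thus $\norm{\nabla f}\le1$ and $K\nabla f(y_t)=v_t$. By induction, noiseless training with $K$ copies of $\nabla f$ added follows the trajectory $(y_t)$.
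\end{proof}

\subsection{Proofs: Allocation without a curvature bound}

\begin{proof}[Proof of Proposition \ref{prop:universal}]
Let $\Delta_t=\Delta$ and $b_t=W_t/(\Delta P_t)$. Then $b_T=S_T=0$ and
\[
b_t=\frac{\eta_t+b_{t+1}}{1+\kappa\eta_t},\qquad h_t=\frac{\eta_t}{\eta_t+b_{t+1}}.
\]
Backward induction gives
\[
\frac{S_t}{1+\kappa S_t}\le b_t\le\min\{S_t,1/\kappa\}.
\]
The upper bounds are immediate. For the lower bound, the induction hypothesis yields $b_t\ge X/(1+\kappa X)$ with $X=S_t+\kappa\eta_tS_{t+1}\ge S_t$.

It follows that $h_t\le\eta_t/b_t\le\kappa\eta_t+\eta_t/S_t$. Also $h_t\ge\eta_t/S_t$, and $h_t\ge\kappa\eta_t/(1+\kappa\eta_t)\ge\kappa\eta_t/2$ when $\kappa\eta_t\le1$. Hence $\Lambda\ge\max\{\Lambda^0,\kappa S_0/2\}$ and
\[
q_t\ge\frac\rho2\left(\frac{\kappa\eta_t}{2\Lambda}+\frac{\eta_t}{\Lambda S_t}\right)\ge\frac{\rho h_t}{4\Lambda}.
\]
Apply Theorem~\ref{thm:upper} with $\gamma=\rho/(4\Lambda)$.
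\end{proof}

\section{Proofs of the results in Section \ref{sec:lower}}\label{app:lower}

Under (A2), for every dataset $D$,
\begin{equation}\label{eq:normalized}
P_{t+1}G_t^D(\theta)=P_t\theta-w_t\sum_{z\in D}z_t(\theta).
\end{equation}
We use this identity to work in the coordinates $P_t\theta$.

\subsection{Proofs: A converse for all private mechanisms}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $K=\lceil k/(1-\varepsilon)\rceil$, so that $k\le(1-\varepsilon)K$. For $a\in\varepsilon KW_0\BB$, let $D_a$ consist of $K$ copies of the record
\[
z_t(\theta)=\Pi\left(\frac{P_t\theta-a}{Kw_t}\right).
\]
By \eqref{eq:normalized}, $P_{t+1}G_t^{D_a}(\theta)-a=\soft_{Kw_t}(P_t\theta-a)$. Since soft thresholding is nonexpansive, $D_a\in\MC D_\chi$.

Let $(y_t)$ solve \eqref{eq:control} on $D_a$ with $\norm{v_t}\le k$, and put $\delta_t=\norm{P_ty_t-a}$. Then
\[
\delta_{t+1}\le(\delta_t-Kw_t)_++kw_t\le\max\{\delta_t-\varepsilon Kw_t,\ (1-\varepsilon)Kw_t\}.
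\]
The condition $h_t\le\varepsilon$ is equivalent to $(1-\varepsilon)w_t\le\varepsilon W_{t+1}$. Since $\delta_0\le\varepsilon KW_0$, induction gives $\delta_t\le\varepsilon KW_t$ for all $t\le T$. Thus $\MC R_k(D_a)\subset a+\varepsilon Kr\BB$.

In particular, $\norm{\bar\theta_T(D_a)-a}\le\varepsilon Kr$ and $\omega_{D_a}(k)+kr\le(1+\varepsilon)Kr$. With $B_a\coloneqq a+3AKr\BB$, the hypothesis gives $\Pr(\MC M(D_a)\in B_a)\ge p$.

Now average over $a$ uniform in $\varepsilon KW_0\BB$. A fixed point belongs to $B_a$ with probability at most $(3Ar/(\varepsilon W_0))^d$. Moreover, $\log(W_0/r)=-\sum_t\log(1-h_t)\ge\Lambda$. By Fubini's theorem, some $a$ satisfies
\[
\Pr(\MC M(\emptyset)\in B_a)\le\exp\left(-d\Big(\Lambda-\log\frac{3A}\varepsilon\Big)\right).
\]
Comparing this with Lemma~\ref{lem:group} proves the claim.
\end{proof}

\begin{lemma}\label{lem:regime}
Assume \textup{(A3)}. Let $h_t'$ and $\Lambda'$ be defined with the resolution $r'=r+\Lambda w_{T-1}$. Then $\max_th'_t\to0$, $\Lambda'/\Lambda\to1$, and $\sum_th_t^2=o(\Lambda)$.
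\end{lemma}

\begin{proof}
The first claim restates (A3). The function $\phi(s)=1/s-1/(s+\Lambda w_{T-1})$ is positive and decreasing, and $h_t-h_t'=w_t\phi(W_t)$. Bounding the term $t=T-1$ by one and the others by integrals gives
\[
0\le\Lambda-\Lambda'\le1+\int_{W_{T-1}}^\infty\phi(s)\,ds\le1+\log(1+\Lambda)=o(\Lambda).
\]
Finally, $h_t^2\le(h_t')^2+2(h_t-h_t')$, so $\sum_th_t^2\le\Lambda\max_th_t'+2(\Lambda-\Lambda')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The upper bound follows from \eqref{eq:kbeta} and $\log\Lambda=o(d)$. For the lower bound, \eqref{eq:forward} and $r'\ge r$ show that the hypothesis of Theorem~\ref{thm:converse} holds at resolution $r'$, with $A=1$ and $p=1-\beta$. Take $\varepsilon=\max\{1/\Lambda,\max_th_t'\}\to0$. Lemma~\ref{lem:regime} gives
\[
\frac{k}{1-\varepsilon}+1\ge(1-o(1))\sqrt{d\Lambda/\rho}.
\]
The right-hand side tends to infinity, so the additive one is negligible.
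\end{proof}

\subsection{Proofs: Uniqueness among feedback schedules}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
We may assume $d\ge3$.

\smallskip\noindent\emph{Step 1: the dataset.}
Set $w_{-1}=w_0$ and $K=\lceil k\max_t(w_{t-1}/w_t)\rceil$. Let $D$ consist of $K$ copies of
\[
z_t(\theta)=\frac{kw_{t-1}}{Kw_t}\,\Pi\left(\frac{P_t\theta}{kw_{t-1}}\right).
\]
By \eqref{eq:normalized}, $P_{t+1}G_t^D(\theta)=\soft_{kw_{t-1}}(P_t\theta)$, so $D\in\MC D_\chi$. If all controls have norm at most $k$, induction gives $P_{t+1}y_{t+1}=-w_tv_t$. Hence $\MC R_k(D)=kw_{T-1}\BB$.

For the noisy trajectory, put $x_t=P_t\theta_t$, $m_t=\soft_{kw_{t-1}}(x_t)$ and $\sigma_t=w_t/\sqrt{2q_t}$. Then $m_t$ and $\sigma_t$ are $\MC F_t$-measurable, and
\[
m_0=0,\qquad x_{t+1}=m_t-\sigma_t\xi_t,\qquad E=\{\norm{x_T}\le kW_{T-1}\}.
\]
Let $\tau$ be the first $t\le T-1$ with $\norm{m_t}>2kW_t$, and let $\tau=T$ if there is none.

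\smallskip\noindent\emph{Step 2: an escaped trajectory rarely returns.}
The function $H_t(x)=\min\{1,(kW_t/\norm x)^{d-2}\}$ is superharmonic on $\RR^d$. Since the noise is isotropic, $\E[H_t(x_{t+1})\mid\MC F_t]\le H_t(m_t)$.

We also have $H_{t+1}(m_{t+1})\le H_t(x_{t+1})$ for $t\le T-2$. This is trivial if $\norm{x_{t+1}}\le kW_t$. Otherwise it follows from
\[
\norm{m_{t+1}}=\norm{x_{t+1}}-kw_t\ge\norm{x_{t+1}}\,W_{t+1}/W_t .
\]
Finally, $\mathbf 1_E\le H_{T-1}(x_T)$. Thus $H_0(m_0),\dots,H_{T-1}(m_{T-1}),\mathbf 1_E$ is a bounded supermartingale, and optional stopping gives
\begin{equation}\label{eq:return}
\Pr(E\cap\{\tau<T\})\le2^{2-d}.
\end{equation}

\smallskip\noindent\emph{Step 3: a pathwise bound on the absorbed noise.}
Define $X_t=(\norm{x_{t+1}}^2-\norm{m_t}^2)/(kW_t)^2$. For $h\in(0,1)$,
\begin{equation}\label{eq:quadratic}
\max_{b\ge0}\left(b^2-\frac{(b-h)_+^2}{(1-h)^2}\right)=\frac h{2-h}\le\frac{h+h^2}2,
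\end{equation}
with the maximum attained at $b=1/(2-h)$. If $t\le T-2$ and $b=\norm{x_{t+1}}/(kW_t)$, then $\norm{m_{t+1}}/(kW_{t+1})=(b-h_t)_+/(1-h_t)$. Pair the positive term of $X_t$ with the negative term of $X_{t+1}$ and apply \eqref{eq:quadratic}. The only nonzero unpaired term is $\norm{x_T}^2/(kW_{T-1})^2$, which is at most one on $E$. Writing $\Lambda_2=\sum_th_t^2$, we obtain
\begin{equation}\label{eq:absorbed}
\sum_tX_t\le1+\frac{\Lambda+\Lambda_2}2\qquad\text{on }E.
\end{equation}

\smallskip\noindent\emph{Step 4: from realized noise to charges.}
Fix $\vartheta\in(0,1/4)$ and $\ell>0$. Put $\lambda=\vartheta d$ and $s_t=\sigma_t^2/(kW_t)^2=h_t^2/(2k^2q_t)$. On $\{t<\tau\}\in\MC F_t$, apply \eqref{eq:gauss} with $-\lambda$ and use $x/(1+x)\le\log(1+x)$:
\[
\E\big[e^{-\lambda X_t/2}\mid\MC F_t\big]=(1+\lambda s_t)^{-d/2}\exp\left(\frac{\lambda\norm{m_t}^2}{2(kW_t)^2}\cdot\frac{\lambda s_t}{1+\lambda s_t}\right)\le(1+\lambda s_t)^{-d(1-4\vartheta)/2}.
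\]
Hence $\prod_{t<\tau}e^{-\lambda X_t/2}(1+\lambda s_t)^{d(1-4\vartheta)/2}$ has expectation at most one. Combine Markov's inequality with \eqref{eq:return} and \eqref{eq:absorbed}. There is an event $N$, with $\Pr(N)\le e^{-\ell}+2^{2-d}$, such that on $E\setminus N$,
\begin{equation}\label{eq:logsum}
(1-4\vartheta)\sum_t\log(1+\lambda s_t)\le\vartheta\Big(1+\frac{\Lambda+\Lambda_2}{2}\Big)+\frac{2\ell}{d}.
\end{equation}

Introduce the normalized quantities
\[
\nu=\frac{d\Lambda}{\rho k^2},\qquad\pi_t=\frac{h_t}\Lambda,\qquad p_t=\frac{q_t}\rho,\qquad\tilde p_t=p_t+\frac{\vartheta\nu}2\pi_t .
\]
Then $\lambda s_t=\frac12\vartheta\nu\Lambda\pi_t^2/p_t$. Since $\Lambda\pi_t\le1$,
\[
\log(1+\lambda s_t)\ge\frac{\lambda s_t}{1+\lambda s_t}\ge\frac{\vartheta\nu\Lambda}{2}\cdot\frac{\pi_t^2}{\tilde p_t}.
\]
Substitution in \eqref{eq:logsum} gives, on $E\setminus N$,
\begin{equation}\label{eq:chi}
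\nu\sum_t\frac{\pi_t^2}{\tilde p_t}\le\Gamma\coloneqq\frac1{1-4\vartheta}\left(1+\frac{2+\Lambda_2}{\Lambda}+\frac{4\ell}{\vartheta d\Lambda}\right).
\end{equation}

\smallskip\noindent\emph{Step 5: conclusions.}
We have $\sum_t\pi_t=1$ and $\sum_t\tilde p_t\le1+\vartheta\nu/2$. The Cauchy--Schwarz inequality gives $\sum_t\pi_t^2/\tilde p_t\ge(1+\vartheta\nu/2)^{-1}$. Whenever $\Pr(E\setminus N)>0$, inequality \eqref{eq:chi} therefore implies
\begin{equation}\label{eq:nu}
\frac1\nu\ge\frac1\Gamma-\frac\vartheta2 .
\end{equation}

For (i), take $\ell=1$ and $\vartheta=1/16$. Then $\Pr(N)\le e^{-1}+1/4<3/4$. Since $\Lambda_2\le\Lambda$, we have $\Gamma\le80/3$. Thus $1/\nu\ge3/80-1/32=1/160$.

For (ii) and (iii), take $\ell=d^{1/2}$ and $\vartheta=d^{-1/4}$. Then $\Pr(N)\to0$, and $\Gamma\to1$ by Lemma~\ref{lem:regime}. Part (ii) follows from \eqref{eq:nu}.

In (iii), it suffices to consider the problems in the sequence for which $\Pr(E\setminus N)>0$. Along these, the hypothesis and \eqref{eq:nu} give $\nu\to1$. On $E\setminus N$,
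\[
\sum_t\frac{(\pi_t-\tilde p_t)^2}{\tilde p_t}=\sum_t\frac{\pi_t^2}{\tilde p_t}-2+\sum_t\tilde p_t\le\frac\Gamma\nu-1+\frac{\vartheta\nu}2,
\]
and the right-hand side is a deterministic $o(1)$. By Cauchy--Schwarz, $\sum_t|\pi_t-\tilde p_t|=o(1)$. Since $\sum_t|\tilde p_t-p_t|=\vartheta\nu/2=o(1)$, we get $\sum_t|q_t-\qh_t|=o(\rho)$ uniformly on $E\setminus N$.
\end{proof}

\subsection{Proofs: Huber model}

\begin{proof}[Proof of Theorem \ref{thm:huber}]
The dataset in \eqref{eq:huber} is the one constructed for Theorem~\ref{thm:rigid}, with $\chi_t=1$ and $k=K$. Let $a=a_T$ converge to a point of $(0,1)$, and take $r=wT^{1-a}$. Then
\begin{equation}\label{eq:huberh}
h_t=\frac1{T-t+T^{1-a}},\qquad\Lambda=(a+o(1))\log T,
\end{equation}
and (A3) holds.

\smallskip\noindent\emph{Upper bound in (i).}
Fix $a\in(0,\alpha)$ and use the corresponding schedule $\qh$. Write $Z=k_r(D,\theta_T)$. Define $\zeta_0$ by $K=\sqrt{\Lambda/\rho}\,(\sqrt d+\zeta_0)$. Then $\zeta_0\ge c\sqrt d$ for large $T$, with $c=c(a,\alpha)>0$. Integrating \eqref{eq:tail} and using $d/\log T\to\infty$ gives
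\[
\E(Z-K)_+^2\le\frac{2\Lambda}{\rho}(1+2\Lambda)e^{-\zeta_0^2/2}=o(K^2/T^2).
\]
Under controls of norm at most $k$, we have $\norm{y_{t+1}}\le(\norm{y_t}-Kw)_++kw$. Hence $\omega_D(k)\le Kw+Tw(k-K)_+$. By \eqref{eq:forward},
\[
\norm{\theta_T}\le K(w+r)+(Tw+r)(Z-K)_+ .
\]
Thus $J(\qh)^{1/2}\le3KwT^{1-a}$ for large $T$. Since $a<\alpha$ was arbitrary, the upper bound follows.

\smallskip\noindent\emph{Lower bound in (i), and part (ii).}
Suppose that $J(q)\le(Kr)^2/2$ with $r=wT^{1-a}$. Markov's inequality gives $\norm{\theta_T}\le Kr$ with probability at least $1/2$. Since $0\in\MC R_K(D)$, this event implies $k_r(D,\theta_T)\le K$. Theorem~\ref{thm:rigid}(ii) and \eqref{eq:huberh} yield $a\le\alpha+o(1)$. This holds along every subsequence and proves the lower bound.

Under the hypothesis of (ii), we can choose such an $a$ with $a\to\alpha$. Then $\rho K^2=(1+o(1))d\Lambda$. Since $q$ is deterministic, Theorem~\ref{thm:rigid}(iii) shows that it is within $o(\rho)$, in $\ell^1$, of the hazard-rate schedule for this $a$. The rates \eqref{eq:huberh} are monotone in $a$, and their sums for $a$ and $\alpha$ have ratio tending to one. The two normalized schedules therefore differ by $o(\rho)$ in $\ell^1$, which proves (ii).

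\smallskip\noindent\emph{Part (iii).}
Let $1\le n\le T-1$ and $t=T-1-n$. Each soft thresholding moves its argument by at most $Kw$, so
\[
\theta_T=\soft_{Kw}(\theta_t)-\sum_{s=t}^{T-1}\frac{w}{\sqrt{2q_s}}\,\xi_s+R,\qquad\norm R\le nKw .
\]
The Gaussian sum is centered and independent of $\theta_t$. Its second moment is at least $dnw^2T/(2\rho)$. The triangle inequality in $L^2$ gives
\[
J(q)^{1/2}\ge Kw\left(\sqrt{\frac{nT}{2\alpha\log T}}-n\right).
\]
Choose $n=\lfloor T/(8\alpha\log T)\rfloor$.
\end{proof}

\end{document}
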